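# Convergence of Gradient Descent for Recurrent Neural Networks At and Beyond the Exploding-Gradient Cutoff

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study projected gradient descent for recurrent neural networks with diagonal recurrent matrices, in the setting of Cayci and Eryilmaz. Their width and iteration bounds grow exponentially with the sequence length $T$ once the initial recurrent gain $\alpha$ exceeds a cutoff, which equals $1$ for $\tanh$. We prove three results for the same $\tanh$ network, initialization and target class.

1. If the inputs have dimension at least six and carry a small smooth random perturbation, then for *every* $\alpha$, width $O(T^3/\epsilon^2)$ and $O(T^3/\epsilon^3)$ iterations give squared error $\epsilon$ per time step. This extends to all smooth odd sigmoids.
2. If $\alpha\le1$, then on arbitrary inputs the required width and iteration count are independent of $T$, the sample size and the dimension. This includes the cutoff itself.
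3. If $\alpha>1$, there are inputs on which every network needs width exponential in $T$, whatever its weights.

The proofs replace worst-case derivative bounds by estimates that hold on average over the initialization.

## 1. Introduction

Derivatives of a recurrent neural network (RNN) are products over time steps, so they can be exponentially large in the sequence length $T$. Convergence bounds built on Lipschitz and smoothness constants inherit this growth.

The closest earlier work is that of Cayci and Eryilmaz [6]. They consider diagonal RNNs of width $m$, with recurrent weights initialized at $\pm\alpha$, trained on $n$ sequences in $\mathbb R^d$. Their main theorem bounds the error per time step, within $\tau$ iterations of projected gradient descent and with probability $1-\delta$, by

$$
\mathrm{poly}(\mu)\left(\frac1{\sqrt\tau}+\frac{d+\sqrt{\log(2nT/\delta)}}{\sqrt m}\right),\qquad \mu\ge\sum_{k<T}(\alpha\sigma_1)^k. \tag{1.1}
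$$

Here $\sigma_1$ is the Lipschitz constant of the activation. The bound grows with $T$ at the cutoff $\alpha\sigma_1=1$, and is exponential in $T$ above it. Arda, Cayci and Eryilmaz [4] recently contrasted this with a $T$-independent bound for shallow Transformers.

This leaves three questions:

- Can gradient descent learn the same targets at polynomial cost above the cutoff?
- Must the cost diverge as $\alpha$ approaches the cutoff and $T\to\infty$?
- Is exponential width ever necessary?

**Kernel-regime analysis.** The targets in [6] are defined through the neural tangent kernel [11] and transportation mappings [12]. Faster rates than (1.1) are known for shallow feedforward networks [18]. Those arguments linearize the network, so for RNNs they would still involve the exploding constants. We instead represent the target through the read-out layer, as in reservoir computing [10]. Since our hidden weights are trained, the representation must remain accurate while they move.

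**Memory in recurrent networks.** Bounds that are polynomial in the sequence length are known for dense ReLU networks at specific Gaussian initializations [1, 2, 22]. Miller and Hardt [17] treat contractive models. Mayer [16] showed that critical reservoirs can forget their initial state at a power-law rate. We need a related property for derivatives with respect to the weights.

Approximation barriers caused by slowly decaying memory are studied in [15, 23]. Fathollah Pour and Ashtiani [8] showed that noise in the neurons lowers the sample complexity of RNNs. Our networks are noiseless, and we perturb only the data, in the spirit of smoothed analysis [21].

### 1.1 Our Contributions

- **Polynomial bounds for every gain.** For smoothed inputs, Theorem 4.4 replaces the exponential factor in the width term of (1.1) by $T^{3/2}$. The bound does not depend on $\alpha$ or $n$.
- **Length-independent bounds up to the cutoff.** For $\tanh$ and arbitrary inputs, Theorem 4.6 gives one bound for all $T,n,d$ and $\alpha\le1$.
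- **An exponential lower bound.** For $\tanh$ and each $\alpha>1$, Theorem 4.9 shows that worst-case inputs force width $e^{\Omega(T)}$. Hence the range of $\alpha$ in Theorem 4.6 is optimal, and Theorem 4.4 needs some assumption on the inputs.

### 1.2 Notation

The letter $C$ denotes absolute constants that may change from line to line. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. The sub-Gaussian norm is $\|Y\|_{\rm sg}=\inf\{K>0:\mathbb Ee^{Y^2/K^2}\le2\}$.

The variables $w\sim\mathrm{Unif}\{\pm\alpha\}$ and $u,\zeta\sim\mathcal N(0,I_d)$ are independent. We use the Maurey–Pisier rotation [19],

$$u_\beta=u\cos\beta+\zeta\sin\beta,\qquad \dot u_\beta=-u\sin\beta+\zeta\cos\beta .$$

For each $\beta$, the pair $(u_\beta,\dot u_\beta)$ has the same law as $(u,\zeta)$.

## 2. Learning Dynamical Systems with Diagonal RNNs

### 2.1 The Network and the Empirical Risk

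An input is a matrix $\mathbf X=[X_1,\dots,X_T]\in\mathbb R^{d\times T}$ with $\|X_t\|\le1$. The activation $\sigma\in C^2(\mathbb R)$ is nondecreasing, satisfies $|\sigma|\le1$, and has bounded first and second derivatives. A neuron evolves as

$$h_0=0,\qquad z_t=wh_{t-1}+u^\top X_t,\qquad h_t(\mathbf X;w,u)=\sigma(z_t).$$

With hidden weights $\Theta=(W_{ii},U_i)_{i\le m}$ and $\Phi=(\Theta,c)$, the network output is

$$F_t(\mathbf X;\Phi)=\frac1{\sqrt m}\sum_{i=1}^mc_i\,h_t(\mathbf X;W_{ii},U_i).$$

For a target $F^\star$ and a training set $\mathcal S$ of $n$ inputs, the empirical risk is

$$\widehat{\mathcal R}_{\mathcal S}(\Phi)=\frac1{n}\sum_{\mathbf X\in\mathcal S}\sum_{t=1}^T\big(F_t(\mathbf X;\Phi)-F_t^\star(\mathbf X)\big)^2 .$$

### 2.2 Projected Gradient Descent

We use the symmetric initialization of [6], independent of the data. Let $m$ be even and $\alpha>0$. For $i\le m/2$, draw $(W_{ii}(0),U_i(0))$ as independent copies of $(w,u)$, and draw independent uniform signs $c_i(0)$. Neuron $i+m/2$ has the same hidden weights as neuron $i$ and the opposite read-out weight.

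Each iteration takes the step $\Phi(s)-\eta\nabla\widehat{\mathcal R}_{\mathcal S}(\Phi(s))$ in all parameters. It then projects the hidden weights onto

$$\Omega=\Big\{\Theta:\ |W_{ii}-W_{ii}(0)|\le\tfrac{\rho_w}{\sqrt m},\ \ \|U_i-U_i(0)\|\le\tfrac{\rho_u}{\sqrt m}\ \text{ for all } i\Big\}.$$

This is the algorithm of [6] with read-out radius $\rho_c=\infty$. We fix the step-size $\eta=1/(2T)$. The radii $\rho_w,\rho_u$ are arbitrary, and we set

$$\rho=\rho_w+\rho_u,\qquad r=\frac\rho{\sqrt m},\qquad L=\log\frac6\delta,\qquad \overline{\mathcal R}_\tau=\frac1{T\tau}\sum_{s<\tau}\widehat{\mathcal R}_{\mathcal S}(\Phi(s)).$$

The quantity bounded in (1.1) is $\min_{s<\tau}\widehat{\mathcal R}_{\mathcal S}(\Phi(s))/T$, which is at most $\overline{\mathcal R}_\tau$.

### 2.3 Main Results: An Overview

Here the target lies in the class of Section 3.1. Its norm, the radii, the noise density and $\delta$ are treated as constants.

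**Theorem 4.4 (Informal).** *For smoothed inputs and every $\alpha$,*
$$\mathbb E\,\overline{\mathcal R}_\tau=O\Big(\frac m\tau+\frac{T^{3/2}}{\sqrt m}\Big).$$

**Theorem 4.6 (Informal).** *For $\tanh$, $\alpha\le1$ and arbitrary inputs, $m,\tau=\mathrm{poly}(1/\epsilon)$ suffice for $\overline{\mathcal R}_\tau\le\epsilon$.*

**Theorem 4.9 (Informal).** *For $\tanh$ and $\alpha>1$, some training sets of size $e^{O(T)}$ require width $e^{\Omega(T)}$.*

**Remark 2.1 (Scope).** The upper bounds come from the progress of the read-out, and they hold however the hidden weights move inside $\Omega$. They show that exploding hidden gradients do not prevent convergence. They do not show that training the hidden weights helps. Unlike [6], we do not treat non-monotone activations or projection-free training.

## 3. Infinite-Width Targets and Their Approximation

### 3.1 The Target Class

For $\bar\nu=(\bar\nu_w,\bar\nu_u,\bar\nu_c)$, the class $\mathscr F_{\bar\nu}$ of [6] consists of the systems

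$$F^\star_t(\mathbf X)=\mathbb E\big[v_w(w)\,\partial_wh_t+v(u)^\top\nabla h_t+v_c(c_0)\,h_t\big].$$

Here $\nabla=\nabla_u$, the variable $c_0$ is an independent uniform sign, and the transportation mappings are measurable with $|v_w|\le\bar\nu_w$, $\|v\|\le\bar\nu_u$ and $|v_c|\le\bar\nu_c$. Put $\nu=\|\bar\nu\|$.

Throughout, we assume that $F^\star\in\mathscr F_{\bar\nu}$, and that **either $\sigma$ is odd or $\bar\nu_w=0$**. For odd activations such as $\tanh$, the whole class is therefore allowed. In that case $\partial_wh_t$ is odd in $u$, so the first term has mean zero. In both cases

$$F_t^\star(\mathbf X)=\mathbb E\big[v(u)^\top\nabla h_t+v_0h_t\big],\qquad \|v\|\le\nu,\quad |v_0|\le\nu, \tag{3.1}$$

with $v_0=\mathbb Ev_c(c_0)$.

### 3.2 Approximating $\mathscr F_{\bar\nu}$ Uniformly over the Hidden Weights

We first replace the possibly huge feature $\nabla h_t$ by the bounded feature $h_t$. For $\phi\in(0,1]$, define

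$$\psi(u)=v_0-\frac{\mathbb E_\zeta[v(u_\phi)^\top\dot u_\phi]}{\sin\phi},\qquad B_t(\mathbf X)=\mathbb E\big[v(u)^\top\big(\nabla h_t(u)-\nabla h_t(u_\phi)\big)\big],$$

where we suppress the arguments $\mathbf X$ and $w$ of $h_t$.

**Proposition 3.1.** *We have $\|\psi(u)\|_{\rm sg}\le C\nu/\phi$ and $F_t^\star=\mathbb E[\psi(u)h_t]+B_t$.*

*Proof.* Write $(p,q)=(u_\phi,\dot u_\phi)$. Given $p$, the variable $v(p)^\top q$ is a centered Gaussian with variance at most $\nu^2$. Conditional expectation does not increase $\|\cdot\|_{\rm sg}$, which gives the first claim.

Since $u=p\cos\phi-q\sin\phi$, Gaussian integration by parts in $q$ gives

$$\mathbb E[(\psi-v_0)h_t]=\mathbb E\big[v(p)^\top\nabla h_t(p\cos\phi-q\sin\phi)\big]=\mathbb E\big[v(u)^\top\nabla h_t(u_\phi)\big].$$

Comparing with (3.1) gives the second claim. ∎

Define the read-out vector $a$ by $a_i=\psi(U_i(0))/\sqrt m$, and define the oscillation

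$$O_t(\mathbf X;w,u)=\sup\big\{|h_t(\mathbf X;w',u')-h_t(\mathbf X;w,u)|:\ |w'-w|+\|u'-u\|\le r\big\}.$$

For a distribution $Q$ on inputs, write $\langle f_t\rangle_Q=\frac1T\sum_t\int f_t\,dQ$.

**Proposition 3.2.** *Fix $Q$ and $\phi$. With probability at least $1-\delta$ over the initialization, $\|a\|^2\le C(\nu/\phi)^2(1+L/m)$ and*

$$\Big\langle\sup_{\Theta\in\Omega}|F_t(\cdot\,;\Theta,a)-F_t^\star|^2\Big\rangle_Q\le C\Big(\langle B_t^2\rangle_Q+\big\langle(\mathbb E_{w,u}[|\psi|O_t])^2\big\rangle_Q+\frac{\nu^2L}{\phi^2m}\Big).$$

*Proof.* Let $Y_t$ and $Y_t'$ be the centered averages of $\psi h_t$ and $|\psi|O_t$ over the $m/2$ independent initial neurons. By Proposition 3.1,

$$\sup_{\Theta\in\Omega}|F_t(\mathbf X;\Theta,a)-F^\star_t(\mathbf X)|\le|B_t|+\mathbb E[|\psi|O_t]+|Y_t|+|Y_t'|.$$

Since $|h_t|\le1$ and $O_t\le2$, both averages have sub-Gaussian norm at most $K=C\nu/(\phi\sqrt m)$, for every $\mathbf X$ and $t$. Jensen's inequality and Fubini's theorem give $\mathbb E\exp(\langle Y_t^2\rangle_Q/K^2)\le2$. Hence $\langle Y_t^2\rangle_Q\le K^2L$ except with probability $\delta/3$. The same holds for $Y_t'$.

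Finally, $\mathbb E\exp\big(\sum_{i\le m/2}\psi(U_i(0))^2/K_0^2\big)\le2^{m/2}$ for $K_0=C\nu/\phi$. Markov's inequality gives the bound on $\|a\|^2$ except with probability $\delta/3$. ∎

## 4. Convergence of Projected Gradient Descent: Rates and Analysis

### 4.1 Average Continuity and Smoothness of the Hidden State

The main work is to bound $B_t$ and $O_t$ without worst-case derivative bounds. We state the two estimates here and prove them in the appendices.

**Definition 4.1 (Smoothed inputs).** An input distribution $P$ is *$J$-smoothed* if $X_t=\bar X_t+\xi_t$, where:

- the sequence $\bar{\mathbf X}$ has an arbitrary law, subject to $\|X_t\|\le1$ almost surely;
- the $\xi_t$ are iid and independent of $\bar{\mathbf X}$;
- their density $q$ is $C^4$, compactly supported, and satisfies $\int_{\{q>0\}}\|D^jq\|^2/q\le J^{2j}$ for $j=1,\dots,4$.

We put $\kappa=(1+J)\sqrt T$. The labels are $F_t^\star(\mathbf X)$, evaluated at the perturbed input.

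For example, take $\|\bar X_t\|\le1-\varsigma$ and $q(x)\propto Y(x)^8$ with $Y(x)=(1-\|x\|^2/\varsigma^2)_+$. Then $\|D^jq\|/q\le C(\varsigma Y)^{-j}$ and $Y(\xi_t)\sim\mathrm{Beta}(9,d/2)$, so we may take $J=Cd/\varsigma$. Inverse-polynomial noise therefore gives polynomial $\kappa$.

**Lemma 4.2 (Any gain, smoothed inputs).** *Let $P$ be $J$-smoothed and $d\ge6$. For every $\alpha$ and $t$,*

$$\mathbb E_{\mathbf X\sim P}B_t^2\le C\nu^2\kappa^4\phi^2,\qquad \mathbb E_{\mathbf X\sim P}\big(\mathbb E_{w,u}[|\psi|O_t]\big)^2\le C\kappa^2r^2\,\mathbb E\psi^2 .$$

**Lemma 4.3 (Gain at most one, arbitrary inputs).** *Let $\sigma=\tanh$, $|w|=\alpha\le1$ and $M=\sum_{k<T}\alpha^k$. For every input and every $t$,*

$$O_t\le\omega:=\min\{Mr,(12r)^{1/3}\},\qquad \mathbb E\|\nabla h_t(u)-\nabla h_t(u_\phi)\|\le C\min\{M\phi,\ \phi^{1/8}\}.$$

### 4.2 Convergence for Every Recurrent Gain

**Theorem 4.4.** *Let $\alpha>0$ and $d\ge6$, and let $\mathcal S$ be an iid sample of any size from a $J$-smoothed distribution. Suppose $\tau\ge m\ge L+\kappa^2\rho^2$. With probability at least $1-\delta$ over the initialization,*

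$$\mathbb E\big[\overline{\mathcal R}_\tau\,\big|\,\Phi(0)\big]\le C\left(\frac m\tau+\nu^2\kappa^2\sqrt{\frac{L+\kappa^2\rho^2}{m}}\right).$$

**Remark 4.5 (Comparison above the cutoff).** For fixed $\nu,\rho,J,\delta$, error $\epsilon$ is reached with $m=O(T^3/\epsilon^2)$ and $\tau=O(T^3/\epsilon^3)$. On the same data with $\alpha\sigma_1>1$, the bound (1.1) requires $m,\tau\ge e^{\Omega(T)}/\epsilon^2$. We pay one extra factor $1/\epsilon$ in the iteration count.

*Proof of Theorem 4.4.* We start with a drift inequality for the read-out alone. It is the Widrow–Hoff argument of [7].

Fix an iteration $s$ and a vector $\bar c\in\mathbb R^m$. Give functions of $(\mathbf X,t)\in\mathcal S\times\{1,\dots,T\}$ the normalized $L^2$ norm. The linear map $A:c\mapsto F_t(\mathbf X;\Theta(s),c)$ has norm at most one, because $|\sigma|\le1$. Put $e=Ac(s)-F^\star$ and $\bar e=A\bar c-F^\star$. Since $\eta=1/(2T)$, the update is $c(s+1)=c(s)-A^*e$. Therefore

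$$\|c(s+1)-\bar c\|^2-\|c(s)-\bar c\|^2\le-2\langle e,e-\bar e\rangle+\|e\|^2\le-\tfrac12\|e\|^2+2\|\bar e\|^2 .$$

Summing over $s$ gives

$$\overline{\mathcal R}_\tau\le\frac{2\|c(0)-\bar c\|^2}{\tau}+\frac4{T\tau}\sum_{s<\tau}\widehat{\mathcal R}_{\mathcal S}(\Theta(s),\bar c). \tag{4.1}$$

Take $\bar c=a$, and work on the event of Proposition 3.2 with $Q=P$. This event does not depend on $\mathcal S$. We have $\|c(0)-a\|^2\le2m+C\nu^2/\phi^2$.

Since $\Theta(s)\in\Omega$, the expectation over $\mathcal S$ of the last term in (4.1) is at most four times the left side of the main inequality in Proposition 3.2. Lemma 4.2 and $\tau\ge m$ now give

$$\mathbb E\big[\overline{\mathcal R}_\tau\,\big|\,\Phi(0)\big]\le C\Big(\frac m\tau+\nu^2\kappa^4\phi^2+\frac{\nu^2\Gamma}{\phi^2}\Big),\qquad \Gamma=\frac{L+\kappa^2\rho^2}m\le1 .$$

Choose $\phi^2=\sqrt\Gamma/\kappa^2$. ∎

### 4.3 Length-Independent Convergence up to the Cutoff

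**Theorem 4.6.** *Let $\sigma=\tanh$ and $\alpha\le1$, and fix any training set. Let $M,\omega$ be as in Lemma 4.3. Suppose $\tau\ge m$ and $\Gamma:=L/m+\omega^2\le1$. With probability at least $1-\delta$ over the initialization,*

$$\overline{\mathcal R}_\tau\le C\Big(m\min\{\tau^{-1},\omega^2\}+\nu^2\min\{\Gamma^{1/9},\ M\Gamma^{1/2}\}\Big).$$

**Remark 4.7 (Comparison up to the cutoff).** Fix $\nu$ and $\delta$.

- For fixed radii, the error is $O(m/\tau+m^{-1/27})$, uniformly in $T,n,d$ and $\alpha\le1$.
- For fixed radii, it is also $O(m/\tau+M^2/\sqrt m)$. The explicit bound in [6] is at least of order $M^4/\sqrt\tau+dM^4/\sqrt m$.
- For $\rho\le\sqrt\epsilon/M$, error $O(\epsilon)$ is reached with $m=\tau=O(\min\{\epsilon^{-9},M^2\epsilon^{-2}\})$. The bound in [6] needs $m\gtrsim d^2M^8\epsilon^{-2}$ and $\tau\gtrsim M^8\epsilon^{-2}$.

*Proof of Theorem 4.6.* Apply Proposition 3.2 with $Q$ the empirical distribution of $\mathcal S$. By Lemma 4.3,

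$$|B_t|\le C\nu\min\{M\phi,\phi^{1/8}\},\qquad \mathbb E[|\psi|O_t]\le C\nu\omega/\phi .$$

Thus (4.1) with $\bar c=a$ yields

$$\overline{\mathcal R}_\tau\le C\Big(\frac m\tau+\nu^2\min\{M^2\phi^2,\phi^{1/4}\}+\frac{\nu^2\Gamma}{\phi^2}\Big).$$

The initial network outputs zero, so $|F_t(\mathbf X;\Theta,c(0))|\le\sqrt m\,\omega$ on $\Omega$. Taking $\bar c=c(0)+a$ therefore gives the same bound with $m\omega^2$ in place of $m/\tau$. Finally, choose the better of $\phi=\Gamma^{4/9}$ and $\phi^2=\sqrt\Gamma/M$. ∎

**Corollary 4.8 (Projected stochastic gradient descent).** *Suppose each step uses one independently and uniformly chosen training sequence. Then the bounds of Theorems 4.4 and 4.6 hold for $\mathbb E[\overline{\mathcal R}_\tau\mid\Phi(0)]$. If each step instead uses a fresh sample from $P$, they hold with the population risk in place of $\widehat{\mathcal R}_{\mathcal S}$.*

*Proof.* The derivation of (4.1) allows a different batch at each step. Given the past, the batch loss at $\Phi(s)$ is unbiased for the relevant risk. The batch loss at $(\Theta(s),\bar c)$ is bounded by taking the supremum over $\Omega$, whose expectation was estimated in the two proofs above. ∎

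### 4.4 Exponential Width Is Necessary for Worst-Case Inputs

We use the following result of Karpinski and Macintyre [13]; see [3, Theorem 8.14]. Suppose a class of binary functions has $p$ real parameters and is computed by at most $k$ arithmetic operations, exponentiations and comparisons. Then its VC dimension is at most $Cp^2k^2$.

**Theorem 4.9.** *Let $\sigma=\tanh$, $\alpha>1$ and $d\ge2$. There are $c_1,c_2,T_0>0$, depending only on $\alpha$, with the following property. For every $T\ge T_0$ there are $F^\star\in\mathscr F_{(0,1,0)}$ and a training set of size $n\le e^{c_2T}$ such that*

$$\inf_\Phi\ \frac1T\widehat{\mathcal R}_{\mathcal S}(\Phi)\ge c_1\qquad\text{whenever } m\le e^{c_1T}.$$

*This remains true if the network may use a full recurrent matrix.*

*Proof.* Let $g(y)=\tanh(\alpha y)$, let $h_*$ be its positive fixed point, and put $\gamma=g(h_*/2)/(h_*/2)>1$. Set

$$\theta=\gamma^{-T/8},\qquad n=\lfloor1/(3\theta)\rfloor,\qquad x_j=\tfrac1{\sqrt2}(1,-j/n,0,\dots,0)^\top .$$

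The inputs are $\mathbf X^{(j)}=[x_j,0,\dots,0]$ for $j=1,\dots,n$. For odd $t$ and either sign of $w$, we have $h_t=\varphi_t(u^\top x_j)$, where $\varphi_t=g^{\circ(t-1)}\circ\tanh$ is odd and increasing.

By concavity, $g(y)\ge\gamma y$ on $[0,h_*/2]$. So the orbit of $\tanh\theta\ge\theta/2$ enters $[h_*/2,1]$ within $\lceil T/8\rceil$ steps. On that interval the iterates of $g$ converge uniformly to $h_*$. Hence, as $T\to\infty$ and uniformly in $t\ge T/2$,

$$\int_{|z|\le\theta}\varphi_t'=2h_*+o(1),\qquad \int_{|z|>\theta}\varphi_t'=o(1). \tag{4.2}$$

The sets $E_j=\{u:1\le u_2\le2,\ |u^\top x_j|\le\theta\}$ are disjoint, because $1/(\sqrt2n)>2\theta$. For signs $\varepsilon\in\{\pm1\}^n$, take the transportation mapping

$$v(u)=(1,0,\dots,0)^\top\sum_j\varepsilon_j\mathbf 1_{E_j}(u).$$

The joint density of $(u^\top x_j,u_2)$ on $[-1,1]\times[1,2]$ is at least an absolute constant $c'>0$. The density of $u^\top x_j$ is at most one. Also $|u^\top x_j|>\theta$ on $E_i$ for $i\ne j$. By (4.2), for large $T$ and all odd $t\in[T/2,T]$,

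$$\varepsilon_jF^\star_t(\mathbf X^{(j)})\ge\frac{2c'h_*-o(1)}{\sqrt2}\ge c'h_* . \tag{4.3}$$

It remains to choose the signs. Let $m=\lfloor n^{1/9}\rfloor$; narrower networks are special cases. On these inputs, $\mathbf 1\{F_t>0\}$ depends on at most $m^2+3m$ parameters and takes $O(m^2T)$ operations to compute. Its VC dimension is therefore at most $D=Cm^8T^2$. By Sauer's lemma, all weights and times together produce at most $T(n+1)^D$ sign patterns.

A uniformly random $\varepsilon$ lies within Hamming distance $n/4$ of a given pattern with probability at most $e^{-n/8}$. For large $T$ we have $T(n+1)^De^{-n/8}<1$, so some $\varepsilon$ differs from every pattern in at least $n/4$ places. There are at least $T/5$ odd times in $[T/2,T]$. Thus (4.3) gives $\widehat{\mathcal R}_{\mathcal S}(\Phi)/T\ge(c'h_*)^2/20$ for all $\Phi$. ∎

The obstruction also applies to iid data. With probability tending to one, $n^2$ uniform draws from this set contain each sequence with frequency at least $1/(2n)$.

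## 5. Conclusion and Future Work

For $\tanh$ networks and worst-case inputs, the width needed to learn $\mathscr F_{\bar\nu}$ to a fixed small error is bounded in $T$ when $\alpha\le1$, and exponential in $T$ when $\alpha>1$. In dimension at least six, inverse-polynomial input noise reduces the exponential cost to a polynomial one.

We do not claim that our exponents are sharp. It remains open to treat smoothed inputs with $d<6$, targets with $\bar\nu_w>0$ for non-odd activations, and training without projection.

## Appendix A. Proof of Lemma 4.2

We move all derivatives from the network onto the input density, as in the likelihood-ratio method [9].

**Lemma A.1.** *Let $\mathbf X\sim P$ be $J$-smoothed and $j\le4$. For $i\le j$, fix $e_i,g_i\in\mathbb R^d$ and $b_i\in\mathbb R^T$, and put*

$$X_t^y=X_t+\sum_{i\le j}y_ie_i(g_i^\top X_t+b_{i,t}).$$

*For every measurable $G$ with $|G|\le1$,*

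$$\Big|\partial_{y_1}\cdots\partial_{y_j}\mathbb E\,G(\mathbf X^y)\big|_{y=0}\Big|\le C\kappa^j\prod_{i\le j}\|e_i\|\big(\|g_i\|+\|b_i\|_\infty\big).$$

*Proof.* Condition on $\bar{\mathbf X}$. By scaling, assume $\|e_i\|=\|g_i\|+\|b_i\|_\infty=1$. Let $A_y=\sum_iy_ie_ig_i^\top$. For small $y$, the $X_t^y$ are independent with densities

$$q_t^y(x)=\frac{q\big((I+A_y)^{-1}(x-\sum_iy_ib_{i,t}e_i)-\bar X_t\big)}{\det(I+A_y)}.$$

The denominator equals the $j\times j$ determinant $\det(\delta_{ik}+y_kg_i^\top e_k)$. Its derivatives at $y=0$ are thus bounded by absolute constants. For $\|x\|\le1$, so are the derivatives up to order four of the argument of $q$.

For nonempty $I\subseteq\{1,\dots,j\}$, let $Y_t^I=(\partial_Iq_t^y/q_t^y)(X_t)|_{y=0}$. The derivatives of $q$ vanish almost everywhere on $\{q=0\}$, so that set can be ignored. The chain rule gives $\|Y_t^I\|_{L^2}\le C(1+J)^{|I|}$. Moreover $\mathbb EY_t^I=0$, since $q_t^y$ integrates to one.

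Differentiating the product density shows that the derivative in the lemma equals

$$\sum_{\{I_1,\dots,I_k\}}\mathbb E\Big[G(\mathbf X)\sum_{t_1,\dots,t_k\text{ distinct}}Y_{t_1}^{I_1}\cdots Y_{t_k}^{I_k}\Big],$$

where the outer sum runs over partitions of $\{1,\dots,j\}$. Two products in an inner sum are orthogonal unless they use the same set of times. Each inner sum therefore has $L^2$ norm at most $C(k!\,T^k)^{1/2}(1+J)^j\le C\kappa^j$. ∎

*Proof of Lemma 4.2.* By Jensen's inequality we may fix $w$. Then $h_t=H(\mathbf X^\top u)$ for a function $H:\mathbb R^T\to[-1,1]$ of class $C^2$ with bounded first and second derivatives.

Let $(u',\zeta')$ be an independent copy of $(u,\zeta)$. Let $e,e'$ be the basis of $\mathrm{span}(u,u')$ dual to $u,u'$, so that

$$e^\top u=e'^\top u'=1,\qquad e^\top u'=e'^\top u=0 .$$

Moving the inputs along $e$ affects the neuron $u$ and leaves the neuron $u'$ unchanged. Since $1/\|e\|$ is the distance from $u$ to the line spanned by $u'$, we have $\|e\|^{-2}\sim\chi^2_{d-1}$. Hence

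$$\mathbb E\big[\|e\|^2\|e'\|^2\big]\le\mathbb E\|e\|^4=\frac1{(d-3)(d-5)}\le\frac2d. \tag{A.1}$$

*The bound on $B_t$.* Differentiating along the rotation and using rotation invariance,

$$B_t=-\int_0^\phi\mathbb E\big[v(u_{-\beta})^\top\nabla^2h_t(u)\,\zeta\big]\,d\beta .$$

Put $g=v(u_{-\beta})$ and $g'=v(u'_{-\beta})$. By the Cauchy–Schwarz inequality and Fubini's theorem,

$$\mathbb E_{\mathbf X}B_t^2\le\phi\int_0^\phi\mathbb E_{u,\zeta,u',\zeta'}\,\mathbb E_{\mathbf X}\big[(g^\top\nabla^2h_t(u)\zeta)\,(g'^\top\nabla^2h_t(u')\zeta')\big]\,d\beta .$$

Apply Lemma A.1 to $G(\mathbf X)=H(\mathbf X^\top u)H(\mathbf X^\top u')$, with $b_i=0$ and the four pairs $(e_i,g_i)=(e,g),(e,\zeta),(e',g'),(e',\zeta')$. By duality,

$$G(\mathbf X^y)=h_t(u+y_1g+y_2\zeta)\,h_t(u'+y_3g'+y_4\zeta').$$

The inner expectation over $\mathbf X$ is thus the mixed derivative in Lemma A.1. It is at most $C\kappa^4\nu^2\|\zeta\|\|\zeta'\|\|e\|^2\|e'\|^2$. By (A.1) and independence, this has mean at most $C\kappa^4\nu^2$, which proves the first claim.

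*The bound on $O_t$.* A neuron with weights $(\tilde w,\tilde u)$ and states $\tilde h_s$ follows the recursion for $(w,u)$ with the extra input $(\tilde w-w)\tilde h_{s-1}+(\tilde u-u)^\top X_s$. For the perturbations defining $O_t$, this extra input has absolute value at most $r$.

Let $\iota_s=\mathrm{sgn}(w)^{t-s}$ for $s\le t$, and $\iota_s=0$ for $s>t$. Since $\sigma$ is nondecreasing, $\iota_s\partial_sH\ge0$. Consequently

$$O_t\le\bar O(u):=H(\mathbf X^\top u+r\iota)-H(\mathbf X^\top u-r\iota)=\int_{-r}^r\partial_xH(\mathbf X^\top u+x\iota)\,dx .$$

Apply Lemma A.1 to $G=H(\mathbf X^\top u+x\iota)H(\mathbf X^\top u'+x'\iota)$, with $(e_i,g_i,b_i)=(e,0,\iota),(e',0,\iota)$. Integrating over $x,x'\in[-r,r]$ gives

$$\mathbb E_{\mathbf X}[\bar O(u)\bar O(u')]\le C\kappa^2r^2\|e\|\|e'\| .$$

Multiply by $|\psi(u)\psi(u')|$ and take expectations. The Cauchy–Schwarz inequality and (A.1) give the second claim. ∎

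## Appendix B. Proof of Lemma 4.3

Here $\sigma=\tanh$, the input and $w$ are fixed, and $s$ is a time index. Put $\lambda(z)=z-\tanh z$. We use

$$\tanh^2z\le-\log\sigma'(z),\qquad |\lambda(z)|\le\min\{-\log\sigma'(z),\ z^2/2\},\qquad |z|\tanh^2z\le3|\lambda(z)|. \tag{B.1}$$

The first inequality is $x\le-\log(1-x)$. The second follows by comparing derivatives. The third follows by integrating the square of $\tanh y\ge(y/z)\tanh z$ over $0\le y\le z$.

**Step 1: The oscillation.** Let $D_s$ be the absolute difference between the perturbed and unperturbed states. As in Appendix A, the pre-activations differ by at most $\alpha D_{s-1}+r$. Since $\mathrm{artanh}'(y)\ge1+y^2$,

$$D_s+D_s^3/12\le\alpha D_{s-1}+r .$$

Induction gives both $D_s\le Mr$ and $D_s\le(12r)^{1/3}$.

**Step 2: Large gradients are rare.** We show that for every event $E$,

$$\mathbb E\big[\|\nabla h_t\|\mathbf 1_E\big]\le C\,\mathbb P(E)^{1/3}. \tag{B.2}$$

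For $1\le j\le t$, let

$$S_j=\sum_{s=t-j+1}^tw^{t-s}X_s,\qquad p_j=\prod_{s=t-j+1}^t\sigma'(z_s),$$

and put $p_{t+1}=0$. The chain rule and summation by parts give $\nabla h_t=\sum_j(p_j-p_{j+1})S_j$. Let $j(R)$ be the first $j$ with $\|S_j\|\ge R$, or $t+1$ if there is none. Since $p_j$ is nonincreasing,

$$\|\nabla h_t\|\le\int_0^\infty p_{j(R)}\,dR. \tag{B.3}$$

We claim that for $A\ge1$,

$$\mathbb P\big(p_{j(R)}\ge e^{-A}\big)\le CA^2R^{-3/2}. \tag{B.4}$$

We may assume $R\ge16A$ and $j_2:=j(R)\le t$. Let $j_1=j(R/2)$ and $e=S_{j_1}/\|S_{j_1}\|$. The increments of $S_j$ have norm at most one, so $j_2-j_1\ge R/2-1$.

Suppose that $u$ and $u'=u+\theta e$, with $\theta>0$, both lie in the event in (B.4). On the window $I=\{t-j_2+1,\dots,t\}$, (B.1) gives $\sum_Ih_s^2\le A$ and $\sum_Ih_s'^2\le A$.

Put $Z_s=z_s'-z_s$ and $D_s=h_s'-h_s$. By the mean value theorem, $D_s=(1-\beta_s)Z_s$ with $0\le\beta_s\le\max(h_s^2,h_s'^2)$. The recursion gives

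$$\theta e^\top X_s=Z_s-wD_{s-1}=D_s-wD_{s-1}+\beta_sZ_s .$$

Multiply by $w^{t-s}$ and sum over $t-j_1<s\le t$. The $D$ terms telescope, so

$$\theta R/2\le\theta\|S_{j_1}\|\le(2+2A)\max_{t-j_1\le s\le t}|Z_s| .$$

Thus $|Z_{s_*}|\ge\theta R/(8A)$ for some $s_*\ge t-j_1$.

The recursion also gives $|Z_{s-1}|\ge|D_{s-1}|\ge|Z_s|-\theta$. Hence $|D_s|\ge\theta R/(16A)$ at each of the $\lfloor R/(16A)\rfloor$ times preceding $s_*$. All these times lie in $I$, so

$$\frac R{32A}\Big(\frac{\theta R}{16A}\Big)^2\le\sum_ID_s^2\le4A .$$

Therefore the event meets every line parallel to $e$ in a set of diameter at most $CA^2R^{-3/2}$. Since $e$ is deterministic, this proves (B.4).

It follows that

$$\mathbb Ep_{j(R)}\le\sum_{A=1}^\infty e^{1-A}\,\mathbb P(p_{j(R)}\ge e^{-A})\le CR^{-3/2}.$$

By (B.3), the left side of (B.2) is at most $\int_0^\infty\min\{\mathbb P(E),CR^{-3/2}\}\,dR\le C\,\mathbb P(E)^{1/3}$.

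**Step 3: A seminorm that measures memory.** For $0\le k\le t$, let $f_k(u)$ be the state at time $t$ of the neuron restarted from zero at time $t-k$. Then $f_t=h_t$. Each $f_k$ is the hidden state for an input whose first $t-k$ entries are zero, so it satisfies (B.2). Define the seminorm

$$N_k(u)=\min\big\{\|y\|_2+\|b\|_1:\ u^\top X_s=y_s-wy_{s-1}+b_s\ \text{ for } t-k<s\le t\big\},$$

where $y=(y_{t-k},\dots,y_t)$ and $b=(b_{t-k+1},\dots,b_t)$. Let $n_k=(\mathbb EN_k^2)^{1/2}$, so $n_0=0$. Extending a minimizer by $y_{t-k-1}=0$ shows that $N_{k+1}\le2N_k+|u^\top X_{t-k}|$. Hence

$$n_{k+1}\le2n_k+1. \tag{B.5}$$

*If $N_k$ is large, the neuron forgets.* Start from any state in $[-1,1]$ at time $t-k$, and let $A=-\sum_{s=t-k+1}^t\log\sigma'(z_s)$. The choice $y_s=h_s$, $b_s=\lambda(z_s)$ is feasible. By (B.1), $N_k\le\sqrt{1+A}+A\le1+2A$. The derivative of the final state with respect to the starting state is at most $e^{-A}$ in absolute value. Therefore

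$$|f_{k'}-f_k|\le e^{(1-N_k)/2}\qquad\text{for } k'\ge k. \tag{B.6}$$

*If $N_k$ is small, the accumulated nonlinearity is small.* For all real $z$ and $y$,

$$|\tanh z-y|+|\lambda(z)|\le|z-y|+y^2 .$$

To check this, assume $z\ge0$ by symmetry. If $y\le\tanh z$, the left side equals $|z-y|$. Otherwise it exceeds $|z-y|$ by $2(\min\{y,z\}-\tanh z)\le2\lambda(\min\{y,z\})\le y^2$.

Now take the trajectory defining $f_k$ and a minimizer $(y,b)$. Since $z_s-y_s=w(h_{s-1}-y_{s-1})+b_s$, we get

$$|h_s-y_s|+|\lambda(z_s)|\le|h_{s-1}-y_{s-1}|+|b_s|+y_s^2 .$$

Summing over $s$ yields

$$\sum_{s=t-k+1}^t|\lambda(z_s)|\le N_k+N_k^2. \tag{B.7}$$

**Step 4: The mean Hessian.** We use an integration by parts familiar from the theory of superposition operators [5, 20]. Here it produces an exact cancellation, so it can be iterated over time without loss.

Let $\mathcal L=\Delta-u^\top\nabla$, so that $\mathbb E[\nabla f^\top\nabla g]=-\mathbb E[f\,\mathcal Lg]$. The operator $\mathcal D=\mathcal L+1$ annihilates linear functions of $u$. Along the trajectory defining $f_k$, we therefore have $\mathcal Dz_s=w\mathcal Dh_{s-1}$ and

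$$
\begin{aligned}
\mathcal Dh_s&=w\sigma'(z_s)\mathcal Dh_{s-1}+\sigma''(z_s)\|\nabla z_s\|^2+\sigma(z_s)-z_s\sigma'(z_s),\\
\nabla^2h_s&=w\sigma'(z_s)\nabla^2h_{s-1}+\sigma''(z_s)\nabla z_s\nabla z_s^\top .
\end{aligned}
$$

By (B.1), $|\sigma(z)-z\sigma'(z)|=|z\tanh^2z-\lambda(z)|\le3|\lambda(z)|$. Define $K_{t-k}=0$ and

$$K_s=\alpha\sigma'(z_s)K_{s-1}+|\sigma''(z_s)|\,\|\nabla z_s\|^2+3|\lambda(z_s)| .$$

By induction, $|\mathcal Dh_s|\le K_s$ and $\|\nabla^2h_s\|_F\le K_s$.

The function $\chi(z)=\tanh z\,|\tanh z|$ satisfies $\chi'=|\sigma''|$ and $|\chi|=1-\sigma'$. Integration by parts gives

$$\mathbb E\big[|\sigma''(z_s)|\,\|\nabla z_s\|^2\big]=\mathbb E\big[\chi(z_s)(z_s-\mathcal Dz_s)\big]\le3\,\mathbb E|\lambda(z_s)|+\alpha\,\mathbb E\big[(1-\sigma'(z_s))K_{s-1}\big].$$

Substituting this into the definition of $K_s$, the terms containing $\sigma'$ cancel:

$$\mathbb EK_s\le\alpha\,\mathbb EK_{s-1}+6\,\mathbb E|\lambda(z_s)| .$$

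Using either $\mathbb E|\lambda(z_s)|\le\mathbb E|z_s|\le2$ or (B.7), we obtain

$$\max\big\{\mathbb E|\mathcal Df_k|,\ \mathbb E\|\nabla^2f_k\|_F\big\}\le\min\{12M,\ 6(n_k+n_k^2)\}. \tag{B.8}$$

Moreover,

$$\mathbb E\|\nabla f_k(u)-\nabla f_k(u_\phi)\|\le\int_0^\phi\mathbb E\|\nabla^2f_k(u_\beta)\dot u_\beta\|\,d\beta\le\phi\,\mathbb E\|\nabla^2f_k\|_F. \tag{B.9}$$

Taking $k=t$ proves the bound $12M\phi$.

**Step 5: Removing the dependence on $T$.** We use Latała's small-ball inequality [14]: for every seminorm $N$, every $x>0$ and standard Gaussian $u$, we have $\mathbb P(N(u)\le x)\le Cx/\mathbb EN(u)$. We also use Kahane's inequality $(\mathbb EN^2)^{1/2}\le C\,\mathbb EN$. Together they give $\mathbb P(N_k\le x)\le Cx/n_k$.

For $V\ge1$, let $k(V)$ be the first $k$ with $n_k\ge V$, or $t$ if there is none. Put $g_V=f_{k(V)}$. By (B.5), $n_{k(V)}\le3V$.

Consider $f=g_{2V}-g_V$. If $k(V)=t$, then $f=0$. Otherwise $n_{k(V)}\ge V$, and (B.6) gives

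$$\mathbb P(|f|\ge V^{-3})\le\mathbb P\big(N_{k(V)}\le1+6\log V\big)\le\frac{C\log(eV)}V .$$

By (B.8), $\mathbb E|\mathcal Lf|\le\mathbb E|\mathcal Df|+2\le CV^2$. Let $\tilde f$ be $f$ clipped to $[-V^{-3},V^{-3}]$. Then

$$\mathbb E\big[\|\nabla f\|^2\mathbf 1\{|f|<V^{-3}\}\big]=-\mathbb E[\tilde f\,\mathcal Lf]\le C/V .$$

On the complementary event, apply (B.2) to $g_V$ and $g_{2V}$. Altogether,

$$\mathbb E\|\nabla g_{2V}-\nabla g_V\|\le C\big(\log(eV)/V\big)^{1/3}.$$

Since $g_{2^iV}=h_t$ for large $i$, summing over $V,2V,4V,\dots$ gives the same bound, with a larger constant, for $\mathbb E\|\nabla h_t-\nabla g_V\|$. Combining this with (B.8) and (B.9) for $g_V$,

$$\mathbb E\|\nabla h_t(u)-\nabla h_t(u_\phi)\|\le C\phi V^2+C\big(\log(eV)/V\big)^{1/3}.$$

With $V=\phi^{-3/7}$, the right side is at most $C\phi^{1/7}\log^{1/3}(e/\phi)\le C\phi^{1/8}$. ∎

## References

1. Z. Allen-Zhu and Y. Li. Can SGD learn recurrent neural networks with provable generalization? NeurIPS, 2019.
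2. Z. Allen-Zhu, Y. Li and Z. Song. On the convergence rate of training recurrent neural networks. NeurIPS, 2019.
3. M. Anthony and P. Bartlett. *Neural Network Learning: Theoretical Foundations*. Cambridge University Press, 1999.
4. E. Arda, S. Cayci and A. Eryilmaz. Finite-time analysis of gradient descent for shallow Transformers. AISTATS, 2026. arXiv:2601.16514.
5. G. Bourdaud. Le calcul fonctionnel dans les espaces de Sobolev. *Invent. Math.* 104, 1991.
6. S. Cayci and A. Eryilmaz. Convergence of gradient descent for recurrent neural networks: A nonasymptotic analysis. arXiv:2402.12241.
7. N. Cesa-Bianchi, P. Long and M. Warmuth. Worst-case quadratic loss bounds for prediction using linear functions and gradient descent. *IEEE Trans. Neural Networks* 7, 1996.
8. A. Fathollah Pour and H. Ashtiani. On the role of noise in the sample complexity of learning recurrent neural networks: Exponential gaps for long sequences. arXiv:2305.18423.
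9. P. Glynn. Likelihood ratio gradient estimation for stochastic systems. *Commun. ACM* 33, 1990.
10. L. Gonon, L. Grigoryeva and J.-P. Ortega. Approximation bounds for random neural networks and reservoir systems. *Ann. Appl. Probab.* 33, 2023.
11. A. Jacot, F. Gabriel and C. Hongler. Neural tangent kernel: Convergence and generalization in neural networks. NeurIPS, 2018.
12. Z. Ji, M. Telgarsky and R. Xian. Neural tangent kernels, transportation mappings, and universal approximation. ICLR, 2020.
13. M. Karpinski and A. Macintyre. Polynomial bounds for VC dimension of sigmoidal and general Pfaffian neural networks. *J. Comput. System Sci.* 54, 1997.
14. R. Latała. On the equivalence between geometric and arithmetic means for log-concave measures. In *Convex Geometric Analysis*, MSRI Publ. 34, 1999.
15. Z. Li, J. Han, W. E and Q. Li. On the curse of memory in recurrent neural networks: Approximation and optimization analysis. arXiv:2009.07799.
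16. N. M. Mayer. Echo state condition at the critical point. arXiv:1411.6757.
17. J. Miller and M. Hardt. Stable recurrent models. ICLR, 2019.
18. M. Nguyen and N. Mücke. How many neurons do we need? A refined analysis for shallow networks trained with gradient descent. arXiv:2309.08044.
19. G. Pisier. Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Math. 1206, 1986.
20. G. Savaré and F. Tomarelli. Superposition and chain rule for bounded Hessian functions. *Adv. Math.* 140, 1998.
21. D. Spielman and S.-H. Teng. Smoothed analysis of algorithms. *J. ACM* 51, 2004.
22. L. Wang, B. Shen, B. Hu and X. Cao. On the provable generalization of recurrent neural networks. arXiv:2109.14142.
23. S. Wang, Z. Li and Q. Li. Inverse approximation theory for nonlinear recurrent neural networks. arXiv:2305.19190.
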